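# Sharp Error Bounds for the Softplus Penalty in Constrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the accuracy of the softplus penalty reformulation of a convex program with $m$ constraints and smoothness parameter $\delta$. Li, Grigas and Atamtürk stated a bound of order $\sqrt m\,\delta\log(1/\delta)$ on the 2-norm of the constraint violations. We show that it fails in general, and we replace it by a sharp bound, valid in every $q$-norm, that is governed by the spread of the near-optimal dual solutions. Given a Slater point, the violations and the objective gap depend on $m$ only logarithmically. We compute the exact worst case of the largest violation as $\delta\to0$. We also show that a modified penalty attains $1.06\sqrt m\,\delta$ without strong convexity, and we derive the resulting complexity of a stochastic gradient method.

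## 1. Introduction

We are concerned with convex programs
$$
F^*:=\min_{x\in\mathbb R^n}\ F(x)=\frac1\ell\sum_{j=1}^{\ell}f_j(x)+\psi(x)\quad\text{s.t.}\quad a_i(x)\le0,\ \ i=1,\dots,m, \tag{1}
$$
in which $m$ is large. Replacing the constraints by softplus penalties, with weight $\xi$ and smoothness parameter $\delta$, turns (1) into a finite sum suited to stochastic gradient methods. The cost of those methods grows as $\delta$ shrinks, so one needs to know how accurate the penalized minimizer $x_\delta$ is for a given $\delta$.

Let $A(x)$ be the vector of constraint values and $\bar A(x)$ its positive part. Let $\bar\xi$ be the least $\infty$-norm of a Lagrange multiplier. The main theorem of Li, Grigas and Atamtürk (2023), which extends an argument of Li et al. (2022), asserts that for $\mu$-strongly convex $F$ and $\xi\ge\bar\xi$,
$$
\|\bar A(x_\delta)\|_2\le\|A(x_\delta)-A(x^*)\|_2\le\sqrt m\,\delta\log\frac{U\xi}{\mu\delta}, \tag{2}
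$$
where $U$ measures the constraint gradients. This assertion is false. For $\xi=2\bar\xi$ a single constraint can be violated by order $m\delta$, and for $\xi=\bar\xi$ by order $\sqrt\delta$ (Examples 1 and 2). Their other violation bound, $\|\bar A(x_\delta)\|_1=O(m\delta)$ for $\xi\ge2\bar\xi$, is unaffected.

The quantity missing from (2) is a number $D\le m$ that measures how far near-optimal dual solutions lie from the small optimal ones. For $\xi\ge2\bar\xi$, our main result (Theorem 1) gives
$$
\|\bar A(x_\delta)\|_q\le 2k^{1/q}\delta+2\delta D\log(em/D),\qquad 1\le q\le\infty,
$$
where $k\le m$ is an explicit bound on the number of violated constraints. It needs no strong convexity, Lipschitz gradients or growth condition. Under strong convexity the theorem also covers $\xi=\bar\xi$.

A Slater point bounds both $D$ and $k$ independently of $m$, so the errors are $O(\delta\log m)$ even in the 1-norm. Under dual quadratic growth we recover the rate in (2), multiplied by a condition number (Corollary 1). Theorem 2 gives the exact worst case of the largest violation as $\delta\to0$. As $D$ grows, this worst case is first zero, then of order $\delta$, $\delta\log\log m$, $\delta\log m$ and finally $m\delta$.

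Softplus smoothing goes back at least to Chen and Mangasarian (1995). Its relation to entropic regularization of the dual appears in Polyak (2001, 2002), and Auslender, Cominetti and Haddou (1997) study the limits of such penalty paths. Meili (2021) computes the error for one constraint. Gonzaga and Castillo (2003) and Tatarenko and Nedić (2018) show that smoothed exact penalties with a large weight yield feasible points. Weed (2018) gives explicit bounds for the entropic penalty in linear programming. A factor $\log m$ is familiar from the log-sum-exp smoothing of a maximum (Nesterov, 2005), but that smoothing is not a sum over the constraints. To our knowledge, neither the dependence on $D$ nor the exact worst case was known.

Section 2 proves the bounds and their tightness. Section 3 gives a complexity estimate and shows how the penalty must change if a $\sqrt m\,\delta$ bound is to hold for all problems.

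## 2. The Penalty Reformulation

For $\xi,\delta>0$, let $p_\delta(t)=\delta\log(1+e^{t/\delta})$ and consider
$$
\min_x\ F_{\xi,\delta}(x):=F(x)+\xi\sum_{i=1}^m p_\delta(a_i(x)). \tag{3}
$$
We write $\sigma(u)=1/(1+e^{-u})$, so that $p_\delta'(t)=\sigma(t/\delta)$, and $t_+=\max(t,0)$. The dual gap of $\lambda\ge0$ is
$$
\Delta(\lambda)=F^*-\inf_x\{F(x)+\lambda^TA(x)\}\in[0,\infty].
$$
It is lower semicontinuous in $\lambda$.

**Assumption 1.** The function $F$ is proper, closed and $\mu$-strongly convex for some $\mu\ge0$. Each $a_i$ is convex and differentiable on $\mathbb R^n$.

**Assumption 2.** Problem (1) has a solution $x^*$, and $\Lambda^*=\{\lambda\ge0:\Delta(\lambda)=0\}$ is nonempty.

For $\lambda^*\in\Lambda^*$, the point $x^*$ minimizes $F+\lambda^{*T}A$, and $\lambda_i^*a_i(x^*)=0$ for all $i$. Throughout, we take
$$
\xi\ge\bar\xi:=\min_{\lambda\in\Lambda^*}\|\lambda\|_\infty,
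$$
and $x_\delta$ denotes any minimizer of (3). It exists and is unique if $\mu>0$.

Theorem 1 of Li et al. (2023) assumes $\mu>0$, Lipschitz gradients for the $f_j$ and $a_i$, a Slater point, and
$$
\|\nabla a_i(x)\|_2^2\le C_0+C_1|a_i(x)|\quad\text{for all }x\text{ and }i. \tag{4}
$$
It asserts (2) with $U=2C_1\|A(x^*)\|_\infty+2mC_0$, whenever $\delta\le e^{-2}U\xi/\mu$ and $2mC_1\delta\log\frac{U\xi}{\mu\delta}\le U$. The following problem meets all these hypotheses.

**Example 1.** Minimize $\frac12x^2-101x$ subject to $x\le0$ and $100x\le0$. Then $\mu=\bar\xi=1$, $C_1=0$ and $U=4\cdot10^4$. For $\xi=1$, the point $x_\delta$ solves
$$
x=\sigma(-x/\delta)+100\,\sigma(-100x/\delta).
$$
Take $\delta=0.01$. The right side decreases in $x$ and $\sigma(-3)>0.04$, so $x_\delta>0.03$. Hence $\|\bar A(x_\delta)\|_2>3$, while the right side of (2) is less than $0.22$.

The proof of (2) bounds $\|J(J+S)^{-1}z\|_2$, for positive diagonal $S$ and $0\preceq J\preceq UI$, by its value at $J=UI$. That step is valid for diagonal $J$, but not when the constraints interact. We measure their interaction in the dual space.

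**Definition 1.** For $\theta\in[\bar\xi/\xi,1]$, let $\Lambda_\theta=\Lambda^*\cap[0,\theta\xi]^m$, a nonempty compact set. The *dual spread* at scale $s>0$ is
$$
D_\theta(s)=\frac1\xi\max_{\lambda\in[0,\xi]^m}\Big\{\operatorname{dist}_1(\lambda,\Lambda_\theta)-\frac{\Delta(\lambda)}s\Big\},
$$
where $\operatorname{dist}_q$ is distance in the $q$-norm. We also set $D_\theta(0)=\frac1\xi\max_{\lambda\in\Lambda_1}\operatorname{dist}_1(\lambda,\Lambda_\theta)$.

In particular, $D_\theta(0)=0$ if the multiplier is unique. We call $B>0$ a *Slater ratio with margin $s>0$* if some $\hat x$ satisfies $F(\hat x)-F^*\le sB$ and $a_i(\hat x)\le-s$ for all $i$. The same $B$ remains valid after adding any number of constraints that $\hat x$ satisfies with margin $s$.

**Lemma 1.** The dual spread has the following properties.

1. It is nondecreasing in $s$, and $D_\theta(s)\to D_\theta(0)$ as $s\downarrow0$.
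2. For $s>0$, $D_\theta(s)\le|\{i:a_i(x^*)>-s\}|\le m$.
3. If $B$ is a Slater ratio with margin $s$, then every $\lambda^*\in\Lambda_\theta$ satisfies $\|\lambda^*\|_1\le B$ and $\xi D_\theta(s)\le B+\|\lambda^*\|_1$.
4. If $\Delta(\lambda)\ge\frac\alpha2\operatorname{dist}_2(\lambda,\Lambda_\theta)^2$ on $[0,\xi]^m$ with $\alpha>0$, then $D_\theta(s)\le ms/(2\alpha\xi)$.

*Proof.* For part 1, monotonicity is immediate. A maximizer $\lambda^s$ in Definition 1 has $\Delta(\lambda^s)\le sm\xi$, so its limit points as $s\downarrow0$ lie in $\Lambda_1$. This gives the limit.

For part 2, let $I=\{i:a_i(x^*)\le-s\}$. Optimal multipliers vanish on $I$, and $\Delta(\lambda)\ge-\lambda^TA(x^*)\ge s\sum_{i\in I}\lambda_i$. Each remaining coordinate contributes at most $\xi$ to the distance.

For part 3, evaluating the Lagrangian at $\hat x$ gives $\|\lambda\|_1\le B+\Delta(\lambda)/s$ for all $\lambda\ge0$. Now use $\|\lambda-\lambda^*\|_1\le\|\lambda\|_1+\|\lambda^*\|_1$.

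Part 4 follows from $\operatorname{dist}_1\le\sqrt m\operatorname{dist}_2$ and $\sqrt m\,r-\alpha r^2/(2s)\le ms/(2\alpha)$. ∎

Our analysis combines the standard duality gap identity with a scalar estimate. Let $h(b)=b\log\frac{1-b}b$ on $[0,1)$, with $h(0)=0$. Since $h''(b)=-1/(b(1-b)^2)$, this function is strictly concave. Its maximum $\kappa\approx0.2785$ is attained at $b_0\approx0.2178$.

The function $g(b)=h(\min\{b,b_0\})$ is concave, nonnegative and nondecreasing on $[0,\infty)$, and $h\le g$. From $h(b)\le b\log(1/b)=\tau b+b\log(e^{-\tau}/b)$ we obtain
$$
g(b)\le\tau b+e^{-\tau}\qquad(b,\tau\ge0). \tag{5}
$$

**Lemma 2.** Let $\lambda^*\in\Lambda_1$, and set
$$
v=\lambda^*/\xi,\qquad u_i=a_i(x_\delta)/\delta,\qquad w_i=\sigma(u_i),\qquad\lambda_\delta=\xi w.
$$
Then $P:=F(x_\delta)+\lambda^{*T}A(x_\delta)-F^*$ is nonnegative, and
$$
P+\Delta(\lambda_\delta)+\xi\delta\sum_{i=1}^m(w_i-v_i)u_i=0. \tag{6}
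$$
Moreover, $-(w_i-v_i)u_i\le g(|w_i-v_i|)$ for every $i$.

*Proof.* We have $P\ge0$ because $\Delta(\lambda^*)=0$. The optimality condition for (3) says that $x_\delta$ minimizes $F+\lambda_\delta^TA$. Thus
$$
\Delta(\lambda_\delta)=F^*-F(x_\delta)-\xi\delta\sum_iw_iu_i, \tag{7}
$$
and adding $P$ gives (6).

Now suppose $(w_i-v_i)u_i<0$, and let $b=|w_i-v_i|$. If $u_i<0$, then $b\le w_i$. If $u_i>0$, then $b\le1-w_i$. In both cases $b\le\sigma(-|u_i|)$, that is, $|u_i|\le\log\frac{1-b}b$. Hence $b|u_i|\le h(b)\le g(b)$. ∎

### 2.1. Error Bounds for the Reformulation

We begin with a bound that needs only the usual device of mixing $x^*$ with a Slater point. It also applies to inexact minimizers.

**Proposition 1.** Let $B\le m\xi$ be a Slater ratio with margin $s\ge\delta\log(m\xi/B)$. If $F_{\xi,\delta}(x)\le\inf F_{\xi,\delta}+\eta$, then
$$
\max\big\{F(x)-F^*,\ (\xi-\bar\xi)\|\bar A(x)\|_1\big\}\le B\delta\log\frac{em\xi}B+\eta .
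$$

*Proof.* Let $\tau=\log(m\xi/B)$ and $y=x^*+(\tau\delta/s)(\hat x-x^*)$. By convexity, $F(y)\le F^*+B\tau\delta$ and $a_i(y)\le-\tau\delta$. Hence $p_\delta(a_i(y))\le\delta e^{-\tau}$, and $F_{\xi,\delta}(y)\le F^*+B\delta(\tau+1)$. The claim follows because $F_{\xi,\delta}(x)\ge F(x)+\xi\|\bar A(x)\|_1$ and $F(x)\ge F^*-\bar\xi\|\bar A(x)\|_1$. ∎

The corresponding bound in Propositions 1 and 2 of Li et al. (2023) is $m\xi\delta\log2$. The ratio $B$ controls the size of the multipliers. Our main result separates their size from their spread, which can be far smaller.

**Theorem 1.** Let $\theta\in[\bar\xi/\xi,1]$, $\gamma=1-\theta$, $\delta>0$ and $q\in[1,\infty]$. Choose $D\in(0,m]$ such that
$$
D_\theta(2\delta L)\le D,\qquad\text{where } L=\log(em/D). \tag{8}
$$
The choice $D=m$ is always allowed. Set
$$
E=\delta DL,\qquad\nu=\max_{\lambda\in\Lambda_\theta}\|\lambda\|_1/\xi,\qquad k=\min\{m,\,2\nu+4D\}.
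$$

1. The point $x_\delta$ violates at most $k$ constraints, and $F(x_\delta)-F^*\le\xi\delta k\log(em/k)$.
2. If $\gamma>0$, then
$$
\|\bar A(x_\delta)\|_q\le k^{1/q}\,\delta\log\frac e\gamma+\frac E\gamma .
$$
3. If $\mu>0$, then
$$
\|x_\delta-x^*\|_2\le\sqrt{2\xi E/\mu},\qquad\|\bar A(x_\delta)\|_q\le G_q\sqrt{2\xi E/\mu}+4E .
$$
Here $G_q$ is the $2\to q$ operator norm of the matrix with rows $\nabla a_i(x^*)^T$, over those $i$ for which some $\lambda\in\Lambda_\theta$ has $\lambda_i>0$. If there are none, $G_q=0$.

**Remark 1.** Suppose $\xi\ge2\bar\xi$ and take $\theta=1/2$. Whenever $DL\le\sqrt m$, part 2 gives $\|\bar A(x_\delta)\|_2\le4\sqrt m\,\delta$. This is the violation bound in (2), without the logarithm and without strong convexity. By Lemma 1, it applies for all small $\delta$ if the multiplier is unique.

Given instead a Slater ratio $B\le m\xi/2$, we may take $D=2B/\xi$ as soon as $2\delta L\le s$. Then at most $10B/\xi$ constraints are violated, however large $m$ is, and $\|\bar A(x_\delta)\|_1=O(\delta LB/\xi)$.

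*Proof of Theorem 1.* Apply Lemma 2 with a point $\lambda^*\in\Lambda_\theta$ nearest to $\lambda_\delta$ in the 1-norm. Write $\Delta=\Delta(\lambda_\delta)$ and $Q=\sum_i[(w_i-v_i)u_i]_+$. Move the negative summands of (6) to the right side and apply (5) with $\tau=\log(m/D)=L-1$. This gives
$$
P+\Delta+\xi\delta Q\le\xi\delta\big[(L-1)\|w-v\|_1+D\big].
$$
By (8),
$$
\|w-v\|_1\le D+\frac{\Delta}{2\xi\delta L}. \tag{9}
$$
Combining the two inequalities yields
$$
P+\tfrac12\Delta+\xi\delta Q\le\xi E. \tag{10}
$$
All three terms on the left are nonnegative.

*Part 1.* By (10), $\Delta\le2\xi\delta DL$. Then (9) gives $\|w-v\|_1\le2D$, so $\|w\|_1\le\nu+2D$. A violated constraint has $w_i>1/2$, so there are at most $k$ of them. We also have $\|w\|_1\le k$. Since $-w_iu_i=h(w_i)$, equation (7) and inequality (5) with $\tau=\log(m/k)$ give
$$
F(x_\delta)-F^*\le\xi\delta\sum_ig(w_i)\le\xi\delta k\log(em/k).
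$$

*Part 2.* Let $t=\log(e/\gamma)\ge1$. We have $v_i\le1-\gamma$ and $w_i\ge1-e^{-u_i}$, and $ue^{-u}$ decreases on $[1,\infty)$. For $u_i\ge t$, therefore,
$$
(w_i-v_i)u_i\ge\gamma u_i-u_ie^{-u_i}\ge\gamma u_i-te^{-t}\ge\gamma(u_i-t).
$$
By (10), $\sum_i(a_i(x_\delta)-\delta t)_+\le E/\gamma$. Thus $\bar A(x_\delta)$ is the sum of two vectors. One has 1-norm at most $E/\gamma$. The other has at most $k$ nonzero entries, each in $[0,\delta t]$.

*Part 3.* Let $z=x_\delta-x^*$ and $\beta_i=a_i(x_\delta)-a_i(x^*)-\nabla a_i(x^*)^Tz\ge0$. Since $-\sum_i\lambda_i^*\nabla a_i(x^*)\in\partial F(x^*)$, strong convexity and complementary slackness give
$$
P\ge\frac\mu2\|z\|_2^2+\xi\sum_iv_i\beta_i. \tag{11}
$$
Together with (10), this bounds $\|z\|_2$.

If $v_i>1/4$, then $a_i(x^*)=0$, and so
$$
a_i(x_\delta)_+\le|\nabla a_i(x^*)^Tz|+4v_i\beta_i .
$$
If $v_i\le1/4$, then $a_i(x_\delta)_+\le4\delta[(w_i-v_i)u_i]_+$, because $w_i>1/2$ whenever $u_i>0$. Hence
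$$
\|\bar A(x_\delta)\|_q\le G_q\|z\|_2+4\Big(\sum_iv_i\beta_i+\delta Q\Big).
$$
By (10) and (11), the expression in parentheses is at most $E$. ∎

The theorem also gives a valid form of the rate in (2), including at $\xi=\bar\xi$.

**Corollary 1.** Suppose $\mu>0$ and $\Delta(\lambda)\ge\frac\alpha2\operatorname{dist}_2(\lambda,\Lambda_1)^2$ on $[0,\xi]^m$ for some $\alpha>0$. For $\delta\le\alpha\xi$ and $L_0=\log(e\alpha\xi/\delta)$,
$$
\|x_\delta-x^*\|_2\le\sqrt{\frac{2m}{\alpha\mu}}\,\delta L_0,\qquad
\|\bar A(x_\delta)\|_2\le G_2\sqrt{\frac{2m}{\alpha\mu}}\,\delta L_0+\frac{4m\delta^2L_0^2}{\alpha\xi},
$$
where $G_2$ corresponds to $\theta=1$. Such an $\alpha$ exists whenever $F$ and all $a_i$ have Lipschitz gradients.

*Proof.* Take $\theta=1$ and $D=m\delta L_0/(\alpha\xi)$. Then $D\le m$, because $z\log(e/z)\le1$ on $(0,1]$, and $L\le L_0$, because $L_0\ge1$. Part 4 of Lemma 1 gives (8). Now apply part 3 of Theorem 1 with $E\le m\delta^2L_0^2/(\alpha\xi)$.

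For the last claim, let $K>0$ be a Lipschitz constant of $\nabla(F+\lambda^TA)$ valid for all $\lambda\in[0,\xi]^m$. Let $\rho(\lambda)$ be this gradient at $x^*$. A gradient step from $x^*$ shows that
$$
\Delta(\lambda)\ge|\lambda^TA(x^*)|+\|\rho(\lambda)\|_2^2/(2K).
$$
The set $\Lambda_1$ consists of the points of the box at which the affine maps $\lambda^TA(x^*)$ and $\rho(\lambda)$ vanish. By Hoffman (1952), the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. On the box, $\operatorname{dist}_2(\lambda,\Lambda_1)^2$ is therefore at most a constant times $|\lambda^TA(x^*)|^2+\|\rho(\lambda)\|_2^2$. Since $|\lambda^TA(x^*)|$ is bounded there, the claim follows. ∎

### 2.2. Tightness of the Bounds

The first term in part 2 of Theorem 1 is needed already for Example 1 of Li et al. (2023), which minimizes $\sum_ix_i$ subject to $x\ge0$. There, with $\theta=1/\xi\in(\frac12,1)$, the spread is zero and every constraint is violated by $\delta\log(\theta/\gamma)$.

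For the terms involving $E$, we use a family of problems in $\mathbb R^2$ with $\mu,c_1,c_2,c_3>0$ and $N\ge\theta$:
$$
\begin{aligned}
\min\quad&\tfrac\mu2\|x\|_2^2-\theta\xi c_1x_1+N\xi c_3|x_2|\\
\text{s.t.}\quad&a_1(x)=c_1x_1+c_3x_2\le0,\\
&a_i(x)=-c_2x_1+c_3x_2\le0,\quad i=2,\dots,m.
\end{aligned} \tag{12}
$$
The KKT conditions give $x^*=0$ and
$$
\Lambda^*=\Big\{\lambda\ge0:\ c_1(\lambda_1-\theta\xi)=c_2\sum_{i\ge2}\lambda_i,\ \ \|\lambda\|_1\le N\xi\Big\}.
$$
Hence $\bar\xi=\theta\xi$, $\Lambda_\theta=\{(\theta\xi,0,\dots,0)\}$ and $D_\theta(0)\le N-\theta$. The point $(0,-s/c_3)$ gives the Slater ratio $B=N\xi+\mu s/(2c_3^2)$ with margin $s$. These problems satisfy the assumptions of Li et al. (2023), with the absolute value as the proximal term.

Fix $m\ge2$, $\theta\in[0,1)$ and $D>0$. If $\theta+D\le1/2$, set $t^*=0$. Otherwise, let $t^*$ be the solution of
$$
(\sigma(t)-\theta)\,t=(m-1)\,g\Big(\frac{\theta+D-\sigma(t)}{m-1}\Big),\qquad\max\{\tfrac12,\theta\}<\sigma(t)<\theta+D. \tag{13}
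$$
On this interval the left side increases strictly from zero, and it is unbounded if the interval is. The right side is positive and nonincreasing, and it tends to zero at a finite right endpoint. So $t^*$ exists, is unique, and depends continuously on $D$.

**Theorem 2.** Every problem with $m$ constraints, $\bar\xi\le\theta\xi$ and $D_\theta(0)\le D$ satisfies
$$
\limsup_{\delta\downarrow0}\ \|\bar A(x_\delta)\|_\infty/\delta\le t^*,
$$
and equality holds for a problem of the form (12). For fixed $\theta=1-\gamma$ and fixed $D$, as $m\to\infty$,
$$
t^*\sim
\begin{cases}
\log\dfrac{\theta+D}{\gamma-D},&\frac12-\theta<D<\gamma,\\[6pt]
\log\log m,&D=\gamma,\\[2pt]
(D/\gamma-1)\log m,&D>\gamma.
\end{cases}
$$
For $D=m$, which places no restriction on the spread, $t^*\sim\kappa m/\gamma$.

*Proof. Upper bound.* Suppose first that $\operatorname{dist}_1(\lambda_\delta,\Lambda_\theta)\le\xi D$, and apply Lemma 2 with a nearest point $\lambda^*\in\Lambda_\theta$. We may assume that $t:=u_1=\max_iu_i$ is positive. Since $w_1-v_1\ge\sigma(t)-\theta$,
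$$
0\le\sum_{i\ge2}|w_i-v_i|\le\theta+D-\sigma(t).
$$
In particular $\theta+D>1/2$. By Lemma 2 and the concavity and monotonicity of $g$,
$$
(\sigma(t)-\theta)t\le\sum_{i\ge2}g(|w_i-v_i|)\le(m-1)\,g\Big(\frac{\theta+D-\sigma(t)}{m-1}\Big).
$$
Hence $t\le t^*$.

In general, Lemma 2 gives $\Delta(\lambda_\delta)\le\kappa m\xi\delta$. The limit points of $\lambda_\delta$ as $\delta\downarrow0$ therefore lie in $\Lambda_1$, and $\limsup\operatorname{dist}_1(\lambda_\delta,\Lambda_\theta)\le\xi D$. The upper bound follows from the continuity of $t^*$ in $D$.

*Attainment.* In (12) take $N=\theta+D$ and $\mu=c_3=1$. If $t^*=0$, any $c_1,c_2$ will do. Otherwise take
$$
c_1=t^*,\qquad c_2=\log\frac{1-b}b,\qquad b=\min\Big\{b_0,\frac{N-\sigma(t^*)}{m-1}\Big\}.
$$
The point $z_\delta=x_\delta/\delta$ minimizes $\Phi(z)+\frac\delta{2\xi}\|z\|_2^2$, where
$$
\Phi(z)=-\theta c_1z_1+N|z_2|+p_1(c_1z_1+z_2)+(m-1)\,p_1(-c_2z_1+z_2).
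$$
Equation (13) says that the derivative of $\Phi$ in $z_1$ vanishes at $(1,0)$. Since $\sigma(t^*)+(m-1)b\le N$, we get $0\in\partial\Phi(1,0)$. As $\Phi$ is strictly convex, $(1,0)$ is its only minimizer. Comparison with this point gives $\|z_\delta\|_2\le1$ and $\Phi(z_\delta)\le\min\Phi+\delta/(2\xi)$. Thus $z_\delta\to(1,0)$ and $a_1(x_\delta)/\delta\to t^*$.

*Asymptotics.* For fixed $D$ and large $m$, the right side of (13) is $r\log\frac{m-1-r}r$, with $r=\theta+D-\sigma(t)$. It tends to infinity at every fixed $t$ in the interval, so $\sigma(t^*)\to\min\{1,\theta+D\}$. This settles the case $D<\gamma$.

If $D>\gamma$, then at $t=t^*$ we have $r\to D-\gamma$, and so $\gamma t^*\sim(D-\gamma)\log m$. If $D=\gamma$, then $r\sim e^{-t^*}$ and $\gamma t^*\sim e^{-t^*}(\log m+t^*)$. Hence $\gamma t^*e^{t^*}\sim\log m$, which gives $t^*\sim\log\log m$. Finally, for $D=m$ the right side of (13) equals $\kappa(m-1)$. ∎

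Thus the coefficient 1 of $E/\gamma$ in Theorem 1 cannot be replaced by a smaller universal constant. In terms of the limiting Slater ratio $B=N\xi>\xi$, the extremal violation is asymptotic to $\frac{B-\xi}{\xi-\bar\xi}\,\delta\log m$. So the leading constant in the violation bound of Proposition 1 is also best possible.

The next example treats a prescribed $\delta$ and includes $\xi=\bar\xi$.

**Example 2.** Let $3\le D\le m$, $\theta\in[0,1]$ and $\mu,\xi,\delta,G>0$. Define $\gamma,L,E$ as in Theorem 1, and suppose $\delta$ is small enough that $T:=G\sqrt{\xi E/\mu}\ge8E$. We construct a problem that satisfies (8), has all constraint gradients of norm at most $G$, and has
$$
\|\bar A(x_\delta)\|_\infty\ge V:=\tfrac1{16}\min\{E/\gamma,\ T\},
$$
where $E/0=\infty$. For every $q$, this matches the better of parts 2 and 3 of Theorem 1 up to a universal factor.

Define $\tau$ by $(m-1)\sigma(-\tau)=D/8$. Then $em/D\le e^\tau\le8m/D$, so $L\le\tau\le3L$ and $\tau\delta\le E$. With $r=T/(4G)$, take in (12)
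$$
N=1+\frac D8,\qquad c_1=\frac Vr\le\frac G4,\qquad c_2=\frac{\tau\delta}r\le\frac G2,\qquad c_3=\frac G2 .
$$
Part 3 of Lemma 1 gives (8), since
$$
D_\theta(2\delta L)\le N+\theta+\frac{4E^2}{DT^2}\le2+\frac D8+\frac1{48}\le D.
$$
The derivative of $F_{\xi,\delta}(\cdot,0)$ at $r$, multiplied by $r/\xi$, equals
$$
\frac{\mu r^2}\xi+\big(\sigma(V/\delta)-\theta\big)V-\frac{\tau\delta D}8\le\frac E{16}+\frac E{16}-\frac E8=0 .
$$
So $F_{\xi,\delta}(\cdot,0)$ is minimized at some $r'\ge r$. At $(r',0)$ we have $\sum_i\sigma(a_i/\delta)\le1+D/8=N$, which is the optimality condition in $x_2$. Hence $x_\delta=(r',0)$ and $a_1(x_\delta)\ge V$.

For $\theta=1$ and $m=D=3$, the violation is at least a constant times $\sqrt\delta$, with $\mu,\xi,G$ fixed. For $\theta=\frac12$, $D=m$, $\mu=\xi=G=1$ and $\delta=1/(64m)$, it is at least $m\delta/8$. In the latter case (2) would give $\sqrt m\,\delta\log(128m^2)$, which is smaller for $m\ge10^5$.

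## 3. Algorithms and Extensions

### 3.1. Complexity of the Penalty Method

Assume here that $\mu>0$, that the $f_j$ are convex and $L_f$-smooth, and that $\psi$ is convex with an available proximal map. Assume also that the $a_i$ are $L_a$-smooth and satisfy (4). We use two known facts.

First, $p_\delta\circ a_i$ is $(L_a+\frac{C_1}4+\frac{C_0}{4\delta})$-smooth. This is Proposition 3 of Li et al. (2023), which does not depend on (2).

Second, consider a $\mu$-strongly convex sum of a proximal term and $K$ smooth convex terms whose smoothness constants add up to $\bar L$. Proximal SVRG with importance sampling (Xiao and Zhang, 2014) and catalyst acceleration (Lin, Mairal and Harchaoui, 2015) minimizes it to any given accuracy in $\tilde O(K+\sqrt{K\bar L/\mu})$ expected component gradient evaluations. Here $\tilde O$ hides logarithms of the parameters, the accuracy and the initial gap.

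**Corollary 2.** Let $\xi\ge2\bar\xi$, let $B\le m\xi$ be a Slater ratio with margin $s$, and let $0<\epsilon\le4sB/\xi$. Apply the above method to (3) with $\delta=\xi\epsilon/(4B\log(em\xi/B))$. It reaches a point $x$ with $\|\bar A(x)\|_1\le\epsilon$ and $F(x)-F^*\le\xi\epsilon$ after an expected number of evaluations
$$
\tilde O\left(\ell+m+\sqrt{\frac{(\ell+m)(L_f+m\xi L_a+m\xi C_1)}\mu}+\sqrt{\frac{(\ell+m)\,mBC_0}{\mu\epsilon}}\right).
$$

*Proof.* Use Proposition 1 with $\eta=\xi\epsilon/4$, so that its right side is $\xi\epsilon/2$. The count follows from $K=\ell+m$ and $\bar L=L_f+m\xi(L_a+\frac{C_1}4+\frac{C_0}{4\delta})$. ∎

For $\ell\le m$, the last term is of order $m\sqrt{BC_0/(\mu\epsilon)}$. Li et al. (2023) derive $m^{5/4}\sqrt{\xi C_0/(\mu\epsilon)}$ from (2), for the weaker guarantee $\|\bar A(x)\|_2\le\epsilon$ and $F(x)-F^*\le\sqrt m\,\xi\epsilon$. Our term is smaller when $B<\sqrt m\,\xi$. This comparison concerns the softplus method, and we do not claim optimality among all first-order methods.

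### 3.2. Penalties with a Quadratic Branch

We finally ask what it takes to obtain a $\sqrt m\,\delta$ bound regardless of the spread. For a differentiable, convex, nondecreasing $\varphi$, let $x_\varphi$ minimize $F+\xi\sum_i\varphi\circ a_i$. Attaching a quadratic branch to a penalty is a classical device (Ben-Tal and Zibulevsky, 1997; Polyak, 2001). The next result determines the order to which the slope must be allowed to grow.

**Proposition 2.** Let $\delta>0$ and $M\ge1$.

1. Let $\varphi=2p_\delta$ on $(-\infty,0]$ and $\varphi'(t)=1+\min\{t/(2\delta),M\}$ for $t\ge0$. For every problem satisfying Assumptions 1 and 2, and every $\xi\ge\bar\xi$,
$$
\|\bar A(x_\varphi)\|_2\le\delta\max\{2\sqrt{\kappa m},\ 2\kappa m/M\},\qquad F(x_\varphi)-F^*\le2\kappa m\xi\delta .
$$
2. Let $m\ge2$, and let $\varphi$ be any convex function whose derivative is $(1/\delta)$-Lipschitz with values in $[0,M]$. Some strongly convex, linearly constrained problem with a Slater point and $\bar\xi\le\xi$ has
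$$
\|\bar A(x_\varphi)\|_\infty\ge\frac{(m-1)\delta}{32M}.
$$

*Proof. Part 1.* Identities (6) and (7) hold at $x_\varphi$ with $w_i=\varphi'(\delta u_i)$, by the same proof. If $u_i\le0$, then
$$
-(w_i-v_i)u_i\le-w_iu_i=2h(\sigma(u_i))\le2\kappa .
$$
With (7), this gives the objective bound. Now suppose $R=\|\bar A(x_\varphi)\|_2/\delta$ is positive. For $u_i>0$, since $v_i\le1$ and $u_i\le R$,
$$
(w_i-v_i)u_i\ge u_i\min\{u_i/2,M\}\ge u_i^2\min\{1/2,M/R\}.
$$
Summing and using (6) gives $\min\{R^2/2,MR\}\le2\kappa m$.

*Part 2.* Put $(c,v)=(-\frac14,0)$ if $\varphi'(0)\ge\frac12$, and $(c,v)=(\frac14,1)$ otherwise. The Lipschitz condition gives $c(\varphi'(c\delta)-v)\le-\frac1{16}$. With $t=(m-1)/(32M)$, take
$$
F(x)=\xi\Big(\frac{\|x\|_2^2}{64\delta}-(m-1)vc\,x_1+mM|x_2|\Big),
$$
with constraints $a_1(x)=tx_1+x_2$ and $a_i(x)=cx_1+x_2$ for $i\ge2$. The point $(0,-1)$ is strictly feasible, and the origin is optimal with multiplier $\xi(0,v,\dots,v)$.

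Since $0\le\sum_i\varphi'(a_i)\le mM$, the penalized minimizer lies on the line $x_2=0$. Along this line, the derivative of the penalized objective at $x_1=\delta$ is at most
$$
\xi\Big(\frac1{32}+tM-\frac{m-1}{16}\Big)\le0 .
$$
The minimizer therefore has $x_1\ge\delta$, and $a_1(x_\varphi)\ge t\delta$. ∎

With $M=\sqrt m$, part 1 gives $\|\bar A(x_\varphi)\|_2\le1.06\sqrt m\,\delta$ for every $\delta$, even when $\mu=0$ and $\xi=\bar\xi$. The right side of (2) is at least $2\sqrt m\,\delta$ throughout its stated range. The maximal curvature of this $\varphi$ is only twice that of $p_\delta$, but its maximal slope is $1+\sqrt m$. Part 2 shows that, at this curvature, a slope of order $\sqrt m$ is necessary.

## 4. Conclusion

The accuracy of the softplus reformulation depends on the spread of the near-optimal multipliers. When the size and spread of the multipliers are bounded, as they are given a Slater ratio, the number of constraints enters only through a logarithm. When the spread is unrestricted, one constraint can carry a violation of order $m\delta$, and a uniform $\sqrt m\,\delta$ bound requires a steeper penalty. It remains open to find the exact worst-case constants for $q<\infty$ and to estimate the spread during a run of the algorithm.
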